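# Tolerant Adversarially Robust PAC Learning Below the VC-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashtiani, Pathak and Urner (2025) showed that tolerant adversarially robust learning in $\mathbb R^d$ is possible with a sample size nearly linear in $\mathrm{VC}(\mathcal H)\cdot d$. Montasser (2026) and Hanneke and Shaeiri (2026) then removed the factor $d$, reaching the best rates that can be stated in terms of the VC-dimension alone. We prove that tolerance allows the VC-dimension itself to be replaced by the robust shattering dimension $D$. This parameter is never larger, can be finite when the VC-dimension is infinite, and was introduced as a lower bound.

For tolerance $\gamma$, let $\Lambda=d\log(2+1/\gamma)$. We show that $O((D\Lambda+\log(1/\delta))/\epsilon)$ samples suffice in the realizable case, and that $O((D+\log(1/\delta))/\epsilon^2)+\tilde O(D\Lambda/\epsilon)$ suffice in the agnostic case. The term $D\Lambda/\epsilon$ is necessary in the worst case. A scale-sensitive form of these bounds characterizes tolerant learnability of every class, at all but at most one value of $\gamma$. At all but countably many values of $\gamma$, it determines the agnostic sample complexity of every nontrivial class up to universal constants as $\epsilon\to0$.

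## 1 Introduction

In classical PAC learning, the VC-dimension determines how many samples each hypothesis class $\mathcal H$ requires. In adversarially robust learning, a prediction at $x$ counts as correct only if it is correct on a whole perturbation set $\mathcal U(x)$. Here the VC-dimension can greatly overstate the difficulty. A class of image classifiers may, for instance, shatter many images by using intricate decision boundaries. Hypotheses that do so are not robust on those images, and a robust learner need not compete with them.

Montasser, Hanneke and Srebro (2019) defined the *robust shattering dimension* to count only the labelings that can be realized robustly. They proved that it lower bounds the sample complexity and asked whether it also gives an upper bound.

We study this question for learning *with tolerance* (Ashtiani, Pathak and Urner, 2023). The learner is evaluated on balls of radius $r$ and compared with the best hypothesis on balls of radius $(1+\gamma)r$. In this model the answer is positive. Write $D\le\mathrm{VC}(\mathcal H)$ for the robust shattering dimension and $\Lambda=d\log(2+1/\gamma)$. For $\gamma\le1$ and constant confidence, the bounds compare as follows.

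| | Realizable | Agnostic |
|---|---|---|
| Ashtiani, Pathak and Urner (2025) | $\tilde O(\mathrm{VC}\cdot\Lambda/\epsilon)$ | $\tilde O(\mathrm{VC}\cdot\Lambda/\epsilon^2)$ |
| Montasser (2026) | $O(\mathrm{VC}/\epsilon)$ | $\tilde O(\mathrm{VC}/\epsilon^2)$ |
| Hanneke and Shaeiri (2026) | $O(\mathrm{VC}/\epsilon)$ | $O(\mathrm{VC}/\epsilon^2)$ |
| Theorems 7 and 10 | $O(D\Lambda/\epsilon)$ | $O(D/\epsilon^2)+\tilde O(D\Lambda/\epsilon)$ |

Our bounds do not require finite VC-dimension. The leading agnostic term contains neither $d$ nor $\gamma$ nor any logarithmic factor.

When $D$ is close to the VC-dimension, the bounds of 2026 can be the smaller ones. This is unavoidable. For $\gamma\le1/4$, we show that the worst-case realizable sample complexity, given both dimensions, is $\Theta(\min\{\mathrm{VC},D\Lambda\}/\epsilon)$ (Corollary 8).

### 1.1 Related work

Tolerant learning was introduced by Ashtiani et al. (2023) and developed by Bhattacharjee et al. (2023) and Raman et al. (2023). Our starting point is the work of Ashtiani et al. (2025), whose "almost proper" learners smooth or discretize a single robust empirical risk minimizer. We adopt their use of a global discretization. Our learners are not almost proper, and Remark 9 shows that they cannot be.

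The learners of Montasser (2026) and Hanneke and Shaeiri (2026) aggregate robust empirical risk minimizers by bagging. They need no tolerance and handle arbitrary perturbation sets. Montasser, Hanneke and Srebro (2022a) characterized robust learnability by a parameter $\mathfrak D$ defined through orientations of a global one-inclusion graph. They placed the agnostic sample complexity between $\Omega(\mathfrak D/\epsilon)$ and $\tilde O(\mathfrak D/\epsilon^2)$. Upper bounds in terms of robust shattering were known with additional information, namely in the transductive setting (Montasser et al., 2022b) and for the number of labels in the semi-supervised setting (Attias et al., 2022).

Several of our tools come from earlier work.

- Partial concept classes are developed by Alon et al. (2021).
- Running multiplicative weights over the perturbations of each example is due to Feige, Mansour and Schapire (2015).
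- Our rule for turning pairwise decisions into a classifier follows the rule of Montasser et al. (2022a) for turning an orientation into a learner.
- The agnostic proof uses boosting, random covers in the spirit of Hopkins et al. (2022), sample compression (Littlestone and Warmuth, 1986) and chaining. Like Hanneke and Shaeiri (2026), it tunes the threshold of a vote.
- The lower bound uses the no-signalling correlations of Popescu and Rohrlich (1994).

The two-term form of our agnostic bound parallels the roles of the Natarajan and DS dimensions in multiclass learning (Cohen et al., 2025; Pabbaraju, 2026).

## 2 Notations and Setup

Let $X=\mathbb R^d$ carry an arbitrary norm, with closed balls $\mathcal B_\rho(x)$. Let $Y=\{0,1\}$, and let $\mathcal H\subseteq Y^X$ be nonempty. We write $h\equiv y$ on $A$ if $h(x)=y$ for all $x\in A$. The symbol $\log$ denotes the base-2 logarithm. The letters $C,c$ denote positive universal constants that may change between occurrences, while subscripted constants are fixed. We take $\epsilon,\delta\le1/2$ and assume, as usual, that loss sets are measurable.

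### 2.1 Tolerant adversarial PAC learning

Fix $r>0$. For $\gamma\ge0$, let $\mathcal U(x)=\mathcal B_r(x)$ and $\mathcal V(x)=\mathcal B_{(1+\gamma)r}(x)$. For a distribution $P$ on $X\times Y$, put
$$\mathcal L^{\mathcal U}_P(h)=\Pr_{(x,y)\sim P}\big[\exists x'\in\mathcal U(x):h(x')\ne y\big].$$
Define $\mathcal L^{\mathcal V}_P(h)$ likewise, and let $\mathcal L^{\mathcal V}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L^{\mathcal V}_P(h)$.

**Definition 1 (Tolerant sample complexity).** The agnostic sample complexity $m^{\rm ag}_\gamma(\epsilon,\delta)$ is the least number of i.i.d. examples from which some possibly randomized learner, for every $P$, outputs with probability at least $1-\delta$ a classifier $\hat h$ with
$$\mathcal L^{\mathcal U}_P(\hat h)\le\mathcal L^{\mathcal V}_P(\mathcal H)+\epsilon.$$
The realizable sample complexity $m^{\rm re}_\gamma(\epsilon,\delta)$ requires this only when $\mathcal L^{\mathcal V}_P(\mathcal H)=0$.

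**Definition 2 (Tolerant shattering dimension).** Pairs $(x_1^0,x_1^1),\dots,(x_n^0,x_n^1)$ are *$\gamma$-shattered* by $\mathcal H$ if

- $\mathcal B_r(x_i^0)\cap\mathcal B_r(x_i^1)\neq\emptyset$ for all $i$, and
- for every $y\in Y^n$, some $h\in\mathcal H$ satisfies $h\equiv y_i$ on $\mathcal B_{(1+\gamma)r}(x_i^{y_i})$ for all $i$.

We let $\dim_\gamma(\mathcal H)$ be the supremum of such $n$.

The value $\dim_0(\mathcal H)$ is the robust shattering dimension of Montasser et al. (2019). The dimension is nonincreasing in $\gamma$. Choosing a point in each intersection gives a set shattered in the usual sense, so
$$\dim_\gamma(\mathcal H)\le\dim_0(\mathcal H)\le\mathrm{VC}(\mathcal H).$$

The gap can be infinite. For example, the indicators of sets of volume at most $s\cdot\mathrm{vol}(\mathcal B_r)$ have infinite VC-dimension, but $\dim_\gamma\le s\gamma^{-d}$. Indeed, the balls of radius $\gamma r$ around the chosen points are disjoint, and one hypothesis labels all of them $1$.

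### 2.2 Partial concept classes

A partial concept on a countable set $Z$ is a map $p:Z\to\{0,1,\star\}$. A class $\mathcal P$ of partial concepts shatters a set if it realizes all $\{0,1\}$-labelings of that set. This defines $\mathrm{VC}(\mathcal P)$. A distribution on $Z\times Y$ is *realizable* if its finite samples are almost surely consistent with some $p\in\mathcal P$.

**Lemma 3 (Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy, 2023).** *Let $D\ge1$ and $\mathrm{VC}(\mathcal P)\le D$. There is a deterministic learner $\mathcal A$, with outputs in $Y^Z$, such that on $n$ samples from any realizable distribution, its error is at most $C_0(D+\ln(2/\delta))/n$ with probability at least $1-\delta$, for every $\delta\in(0,1)$.*

Integrating this tail bound shows that the expected error is at most $C_1D/(n+1)$ for all $n\geq0$. We extend $\mathcal A$ arbitrarily to empty and non-realizable inputs.

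## 3 Supervised Tolerant Learning

We first state the limits that apply to every learner. Part (a) adapts the lower bound of Montasser et al. (2019). Both parts are proved in Appendix A.

**Theorem 4.** *Let $\epsilon,\delta\le1/100$.*

*(a) Every class with $\dim_\gamma(\mathcal H)\ge2$ satisfies*
$$m^{\rm re}_\gamma\ge c\,\frac{\dim_\gamma(\mathcal H)+\log(1/\delta)}{\epsilon},\qquad m^{\rm ag}_\gamma\ge c\,\frac{\dim_\gamma(\mathcal H)+\log(1/\delta)}{\epsilon^2}.$$

*(b) Let $0\le\gamma'\le\gamma$. Let $D,q$ be positive integers with $Dq\ge2$ and $2^q(2(\gamma-\gamma'))^d\le1$. There is a finite class $\mathcal H$ on $\mathbb R^d$ with*
$$\dim_{\gamma'}(\mathcal H)=\dim_\gamma(\mathcal H)=D,\qquad \mathrm{VC}(\mathcal H)\le Dq+1,\qquad m^{\rm re}_\gamma\ge\frac{Dq-1}{32\epsilon}.$$

When $\gamma=\gamma'=0$, part (b) allows every $q$. So without tolerance, the robust shattering dimension gives no upper bound on the sample complexity, even on the real line.

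For the upper bounds, fix $0\le\gamma'<\gamma$ and an integer $D\ge\max\{1,\dim_{\gamma'}(\mathcal H)\}$. Put
$$\kappa=\gamma-\gamma',\qquad \Lambda=d\log(2+1/\kappa).$$
The bounds in the introduction are the case $\gamma'=0$.

### 3.1 A reduction using a global discretization

Two nearby examples with opposite labels cannot both be classified robustly. Our learners learn, for each such conflict, which side should prevail.

Let $\tau=\kappa r/2$, and let $N\subseteq X$ be a maximal set with pairwise distances greater than $\tau$. Let $\mathrm{nn}(x)$ be the point of $N$ nearest to $x$, with ties broken by a fixed enumeration. Then $\|x-\mathrm{nn}(x)\|\le\tau$. The set of *duels* is
$$Z=\{(a_0,a_1)\in N^2:\|a_0-a_1\|\le2(r+\tau)\}.$$
The duels of an example $e=(x,y)$ are $Z_e=\{(a_0,a_1)\in Z:a_y=\mathrm{nn}(x)\}$.

Let $\rho=(1+\gamma)r-\tau=(1+\gamma')r+\tau$. For $h\in\mathcal H$, define
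$$p_h(a_0,a_1)=\begin{cases}0&\text{if }h\equiv0\text{ on }\mathcal B_\rho(a_0),\\ 1&\text{if }h\equiv1\text{ on }\mathcal B_\rho(a_1),\\ \star&\text{otherwise.}\end{cases}$$
The first two cases exclude each other, because both balls contain the midpoint of $a_0$ and $a_1$. Let $\mathcal P=\{p_h:h\in\mathcal H\}$.

For a partial or total classifier $g$ on $Z$, let
$$E(g)=\{e=(x,y):g\equiv y\text{ on }Z_e\}$$
be the set of examples that win all their duels. For total $g$, define $\mathrm{win}(g):X\to Y$ by
$$\mathrm{win}(g)(x)=1\iff (a,1)\in E(g)\text{ for some }a\in N\cap\mathcal B_{r+\tau}(x).$$

**Lemma 5.**

1. *$1\le|Z_e|\le k:=(5+8/\kappa)^d$ for every example $e$.*
2. *$\mathrm{VC}(\mathcal P)\le D$.*
3. *$P(E(p_h))\ge1-\mathcal L_P^{\mathcal V}(h)$ for all $h\in\mathcal H$ and all $P$.*
4. *$\mathcal L_P^{\mathcal U}(\mathrm{win}(g))\le1-P(E(g))$ for all $g\in Y^Z$ and all $P$.*

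*Proof.* (1) The set $Z_e$ contains $(\mathrm{nn}(x),\mathrm{nn}(x))$. The balls of radius $\tau/2$ around the possible opponents of $\mathrm{nn}(x)$ are disjoint and lie in a ball of radius $2r+5\tau/2$. Comparing volumes gives the upper bound.

(2) Take a set of duels shattered by $\mathcal P$. Move both points of each duel a distance $\tau$ toward their midpoint, stopping there if they reach it. The resulting points $x^0,x^1$ are within $r$ of the midpoint, and $\mathcal B_{(1+\gamma')r}(x^y)\subseteq\mathcal B_\rho(a_y)$. Hence the resulting pairs are $\gamma'$-shattered.

(3) We have $\mathcal B_\rho(\mathrm{nn}(x))\subseteq\mathcal V(x)$. So $h\equiv y$ on $\mathcal V(x)$ implies $(x,y)\in E(p_h)$.

(4) Let $(x,y)\in E(g)$ and $x'\in\mathcal U(x)$, so that $\|x'-\mathrm{nn}(x)\|\le r+\tau$. If $y=1$, then $a=\mathrm{nn}(x)$ witnesses $\mathrm{win}(g)(x')=1$. If $y=0$ and some $a$ witnessed $\mathrm{win}(g)(x')=1$, then the duel $(\mathrm{nn}(x),a)$ would lie in both $Z_{(x,0)}$ and $Z_{(a,1)}$. The classifier $g$ would have to give it both labels. ∎

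From now on, $\mathcal A$ is the learner of Lemma 3 for $\mathcal P$. It handles one random duel per example, and multiplicative weights lets us pass to all duels. Put $T=\lceil4\log k\rceil=O(\Lambda)$. Given $g_1,\dots,g_T\in Y^Z$ and $e=(x,y)$, let $w_t(e)$ be the distribution on $Z_e$ with
$$w_t(e)(z)\propto2^{|\{s<t\,:\,g_s(z)\ne y\}|}.\tag{1}$$
Let $\mathrm{err}_t(e)=\Pr_{z\sim w_t(e)}[g_t(z)\ne y]$.

**Lemma 6.** *The majority vote $f=\mathrm{maj}(g_1,\dots,g_T)$ satisfies, for every example $e$,*
$$\mathbf 1[e\notin E(f)]\le\frac6T\sum_{t=1}^T\mathrm{err}_t(e).$$

*Proof.* Round $t$ multiplies the total weight in (1) by $1+\mathrm{err}_t(e)$. If $e\notin E(f)$, some duel of $e$ ends with weight at least $2^{T/2}$. Then $2^{T/2}\le k\exp(\sum_t\mathrm{err}_t(e))$. Since $k\le2^{T/4}$, the sum is at least $(T/4)\ln2\ge T/6$. ∎

### 3.2 Tolerant learning in the realizable case

> **Algorithm 1: Duel-and-Vote**
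>
> **Input:** $T$ independent batches of $n$ examples.
>
> For $t=1,\dots,T$:
> 1. Replace each example $e=(x,y)$ of batch $t$ by $(z,y)$, where $z\sim w_t(e)$ is drawn independently.
> 2. Let $g_t$ be the output of $\mathcal A$ on the resulting sample.
>
> **Output:** $\mathrm{win}(\mathrm{maj}(g_1,\dots,g_T))$.

**Theorem 7.** *Algorithm 1 learns $\mathcal H$ with tolerance $\gamma$ in the realizable case, and*
$$m_\gamma^{\rm re}(\epsilon,\delta)=O\left(\frac{D\Lambda+\log(1/\delta)}{\epsilon}\right).$$

*Proof.* Condition on the rounds before $t$. The input of $\mathcal A$ in round $t$ is then i.i.d. from a distribution $Q_t$. By Lemma 5(3), $\sup_hP(E(p_h))=1$. So any finite sample from $P$ almost surely lies in some $E(p_h)$, and $Q_t$ is realizable.

The error of $g_t$ under $Q_t$ is $\alpha_t=\mathbb E_{e\sim P}\,\mathrm{err}_t(e)$. By Lemma 3, the variable $W_t=n\alpha_t/C_0-D$ has conditional tail $\Pr[W_t>s]\le2\exp(-s)$. Therefore
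$$\mathbb E[\exp(W_t/2)\mid\text{earlier rounds}]\le1+\int_0^\infty\exp(-s/2)\,ds=3.$$
By Markov's inequality, $\sum_tW_t\le2T\ln3+2\ln(1/\delta)$ with probability at least $1-\delta$. On this event, Lemmas 5(4) and 6 bound the robust loss of the output by
$$\frac6T\sum_t\alpha_t\le\frac{6C_0}{nT}\big(TD+2T\ln3+2\ln(1/\delta)\big).$$
The total sample size is $nT$, and $T=O(\Lambda)$. ∎

Hanneke and Shaeiri (2026, Theorem 1) prove that $O((\mathrm{VC}(\mathcal H)+\log(1/\delta))/\epsilon)$ samples suffice in the realizable case, for any perturbation sets. Together with our bounds, this determines the joint dependence on both dimensions.

**Corollary 8.** *Let $\kappa\le1/4$ and $\epsilon,\delta\le1/100$, and let $2\le D<V$, where $V$ is an integer or $\infty$. Over classes on $\mathbb R^d$ with $\dim_{\gamma'}(\mathcal H)\le D$ and $\mathrm{VC}(\mathcal H)\le V$, the largest value of $m^{\rm re}_\gamma(\epsilon,\delta)$ is*
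$$\Theta\left(\frac{\min\{V,D\Lambda\}+\log(1/\delta)}{\epsilon}\right).$$

*Proof.* For the upper bound, run the better of the two learners. For the lower bound, apply Theorem 4(b) with
$$q=\min\{\lfloor(V-1)/D\rfloor,\ \lfloor d\log(1/(2\kappa))\rfloor\}\ge1.$$
Then $Dq-1\ge c\min\{V,D\Lambda\}$. Theorem 4(a), applied to the same class, supplies the confidence term. ∎

**Remark 9.** The outputs of the learners of Ashtiani et al. (2025) agree with a single $h\in\mathcal H$ at every $x$ for which $h$ is constant on $\mathcal B_{\gamma r}(x)$. For $\gamma<1$, no learner with this property has sample complexity bounded in terms of $D$ and $\Lambda$.

To see this, take $2n$ points far apart. For each $n$-subset $A$ of them, let $h_A$ be the indicator of $\bigcup_{x\in A}\mathcal B_{\gamma r}(x)$. This class has $\dim_0=0$. Let $P$ be uniform on the complement of a random $A$, with all labels $0$. Given at most $n/2$ examples, each of the $2n$ points lies in the support with conditional probability at least $1/3$. The output labels $n$ of these points $1$, so its expected loss is at least $1/3$.

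### 3.3 Agnostic tolerant learning

The usual reduction from agnostic to realizable learning would give $\tilde O(D\Lambda/\epsilon^2)$. To remove $\Lambda$ from this term, we show that many similar and equally accurate hypotheses can be merged into a strictly better classifier. The algorithm is outlined here, and Appendix B defines each step.

> **Algorithm 2: Split-or-Merge**
>
> **Input:** Independent samples $S$ and $S'$.
> 1. For each $h\in\mathcal H$, record which examples of $S$ lie in $E(p_h)$.
> 2. Split the resulting family of sets recursively into clusters of diameters $1,\frac12,\frac14,\dots$, down to $\epsilon$.
> 3. Stop early at any cluster that has an *improver*: a classifier with a short description that is noticeably more accurate on $S$ than every member of the cluster.
> 4. Attach one classifier to each cluster. Let $f$ be the one with the best penalized accuracy on $S'$.
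>
> **Output:** $\mathrm{win}(f)$.

**Theorem 10.** *Algorithm 2 learns $\mathcal H$ with tolerance $\gamma$ in the agnostic case, and*
$$m_\gamma^{\rm ag}(\epsilon,\delta)=O\left(\frac{D+\log(1/\delta)}{\epsilon^2}+\frac{D\Lambda}{\epsilon}\log^5\frac{D\Lambda}{\epsilon}\right).$$

*Proof sketch.* Consider a cluster of diameter $\beta$. Under any fixed weights on duels, its members can be served by only $\exp(D\,\mathrm{polylog}(1/\beta))$ classifiers. If the cluster has many more well-separated members than that, one classifier must serve several of them, and is therefore more accurate than each. Lemma 6 turns this gain under fixed weights into a gain on all duels at once.

So every cluster either has an improver or splits into a number of parts that does not depend on $\Lambda$. Chaining along the resulting forest gives the first term. The description lengths do depend on $\Lambda$, but they are used only to compare nearby classifiers, which gives the second term. The complete proof is in Appendix B.

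For $\kappa\le1/4$ and $D\ge2$, Theorem 4 shows that Theorem 10 is optimal in the worst case, apart from the logarithmic factor in its second term. Letting $\gamma'$ approach $\gamma$ gives statements about each individual class.

**Corollary 11.** *Fix any class $\mathcal H$ on $\mathbb R^d$ and any $r>0$.*

1. *For all $\gamma>0$ with at most one exception, $\mathcal H$ is $\gamma$-tolerantly learnable, in either setting, if and only if $\dim_\gamma(\mathcal H)<\infty$.*
2. *For all but countably many $\gamma>0$ with $2\le\dim_\gamma(\mathcal H)<\infty$, there is $\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$ and $\delta\le1/100$,*
$$m^{\rm ag}_\gamma(\epsilon,\delta)=\Theta\left(\frac{\dim_\gamma(\mathcal H)+\log(1/\delta)}{\epsilon^2}\right),$$
*with universal implied constants.*

*Proof.* Let $\gamma^*=\inf\{\gamma:\dim_\gamma(\mathcal H)<\infty\}$. Above $\gamma^*$, Theorem 10 applies. Below $\gamma^*$, Theorem 4(a) rules out learning.

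For the second claim, $\gamma\mapsto\dim_\gamma(\mathcal H)$ is monotone with values in $\{0,1,\dots,\infty\}$. So for all but countably many $\gamma$, some $\gamma'<\gamma$ has the same dimension. Apply Theorem 10 with this $\gamma'$. Its first term dominates for small $\epsilon$ and matches Theorem 4(a). ∎

## 4 Discussion

After the results of 2026, tolerance is no longer needed for bounds linear in the VC-dimension. It still changes the problem: with tolerance, robust shattering controls the sample complexity, and without it, Theorem 4(b) shows that it does not. The ambient dimension enters only at order $1/\epsilon$, up to logarithmic factors.

Our results are statistical. Algorithm 1 calls a learner for a partial concept class, and Algorithm 2 uses exhaustive search. We do not know whether the factor $\log^5$ in Theorem 10 can be removed. The agnostic counterpart of Corollary 8, with both dimensions constrained, also remains open.

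## Appendix A. Proof of Theorem 4

**Part (a).** Take $n\ge2$ pairs that are $\gamma$-shattered, and choose $o_i\in\mathcal U(x_i^0)\cap\mathcal U(x_i^1)$. Transfer any distribution on $[n]\times Y$ to a distribution $P$ on $X\times Y$ through the map $(i,y)\mapsto(x_i^y,y)$.

By shattering, $\mathcal L_P^{\mathcal V}(\mathcal H)$ is at most the least binary error of a function in $Y^{[n]}$. For any $\hat h$, the binary error of $i\mapsto\hat h(o_i)$ is at most $\mathcal L_P^{\mathcal U}(\hat h)$. So a tolerant learner for $\mathcal H$ gives an ordinary PAC learner for $Y^{[n]}$. Such a learner needs $\Omega((n+\log(1/\delta))/\epsilon)$ samples in the realizable case and $\Omega((n+\log(1/\delta))/\epsilon^2)$ in the agnostic case (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8).

**Part (b).** Let $\kappa=\gamma-\gamma'\ge0$ and $R=(1+\gamma)r$. By a volume argument, $\mathcal B_r(0)$ contains points $\varphi(u)$, $u\in\mathbb F_2^q$, with pairwise distances greater than $2\kappa r$. Choose *sites* $o_{b,i}$, for $b\in[D]$ and $i\in[q]$, with pairwise distances greater than $10R$.

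Call a matrix $B\in\mathbb F_2^{q\times q}$ *valid* if
$$B_{ij}+B_{ji}=B_{ii}B_{jj}\qquad\text{for all }i\ne j.$$
A tuple $\mathbf B=(B^1,\dots,B^D)$ of valid matrices places one example at each site:
$$x_{b,i}=o_{b,i}+\varphi(\text{row }i\text{ of }B^b),\qquad y_{b,i}=B^b_{ii}.$$

Let $\bar h_{\mathbf B}$ equal $y_{b,i}$ on $\mathcal B_{2R}(o_{b,i})$ and $0$ outside these balls. Choose pairwise disjoint countable dense sets $W_{\mathbf B}\subseteq X$. Obtain $h_{\mathbf B}$ from $\bar h_{\mathbf B}$ by flipping its value on $W_{\mathbf B}\setminus\bigcup_{b,i}\mathcal B_R(x_{b,i})$. Let $\mathcal H$ consist of all the $h_{\mathbf B}$.

*VC-dimension.* On any $n$ points, all but at most $n$ of the hypotheses $h_{\mathbf B}$ agree with $\bar h_{\mathbf B}$. Shattering therefore requires $2^n\le2^{Dq}+n$, which gives $n\le Dq+1$.

*Tolerant shattering dimension.* The zero matrix is valid, and so is the matrix whose only nonzero entry is $B_{11}$. Choosing between them independently for each $b$ gives $D$ pairs that are $\gamma$-shattered, one at each site $o_{b,1}$. It remains to show that $\dim_{\gamma'}(\mathcal H)\le D$.

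The hypothesis $h_{\mathbf B}$ is nonconstant on every nonempty open set outside the disjoint closed balls $\mathcal B_R(x_{b,i})$. So if $h_{\mathbf B}\equiv y$ on $\mathcal B_{(1+\gamma')r}(x)$, this ball lies inside one of them. Then $\|x-x_{b,i}\|\le\kappa r$ and $y=B_{ii}^b$. By the separation of the points $\varphi(u)$, the point $x$ alone determines both $(b,i)$ and row $i$ of $B^b$. The two points of a shattered pair are within $2r$ of each other, so they belong to the same site.

If $D+1$ pairs were $\gamma'$-shattered, two of them would belong to sites $o_{b,i}$ and $o_{b,j}$ with the same $b$. We have $i\ne j$, since the two pairs can receive different labels. Let $u^0,u^1$ and $v^0,v^1$ be the rows determined by these pairs. Validity gives
$$u^s_j+v^t_i=st\qquad\text{for all }s,t\in\mathbb F_2.$$
Adding the four equations gives $0=1$, a contradiction.

*Sample complexity.* Choose $\mathbf B$ uniformly at random. Give one of its examples mass $1-16\epsilon$, and each of the other, *light*, examples mass $16\epsilon/(Dq-1)$. Then $\mathcal L_P^{\mathcal V}(h_{\mathbf B})=0$.

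Consider the map that flips $B_{ii}$ and adds $B_{jj}$ to $B_{ij}$ for every $j\ne i$. It is an involution on valid matrices, and it changes only row $i$. So the label at each site is uniform, even given the examples at all other sites.

With at most $(Dq-1)/(32\epsilon)$ samples, each light site is unobserved with probability at least $1/2$. In that case the learner mislabels the point $o_{b,i}\in\mathcal U(x_{b,i})$ with probability $1/2$. The total mass of mislabeled light sites thus has expectation at least $4\epsilon$. It never exceeds $16\epsilon$, so it exceeds $\epsilon$ with probability at least $1/5$. The same holds for some fixed $\mathbf B$. ∎

## Appendix B. Proofs for agnostic tolerant learning

Let $S=(e_1,\dots,e_n)$, with $e_i=(x_i,y_i)$. Our choice of $n$ will exceed $D$, $T$, $1/\epsilon$, $\log(1/\delta)$ and a sufficiently large universal constant. Let $\mu$ be the uniform measure on $[n]$. The *distance* between $I,I'\subseteq[n]$ is $\mu(I\triangle I')$. Put
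$$I(g)=\{i:e_i\in E(g)\},\qquad \mathcal I_0=\{I(p):p\in\mathcal P\}.$$

### B.1 Random covers and short descriptions

**Lemma 12.** *For $0<\zeta\le1/2$, there are $m\le CD\zeta^{-5}$ and a rule assigning to each $\Sigma\in(Z\times Y)^m$ a set $\mathcal G(\Sigma)\subseteq Y^Z$ with the following properties.*

- *$|\mathcal G(\Sigma)|\le\exp(CD\log^2(1/\zeta))$.*
- *Each member is a majority vote of $O(\log(1/\zeta))$ outputs of $\mathcal A$ on subsequences of $\Sigma$ of length $O(D)$.*
- *For every distribution $Q$ on $Z\times Y$ and every $p\in\mathcal P$,*
$$\mathbb E_{\Sigma\sim Q^m}\min_{g\in\mathcal G(\Sigma)}Q[p(z)=y\ne g(z)]\le\zeta.$$

*Proof.* Let $L=\lceil3\log(1/\zeta)\rceil$, $s=\lceil20C_1D\rceil$ and $q=\lceil2^L/\zeta\rceil$. Arrange the $m=Lsq$ points in $L$ blocks, each with $s$ rows of length $q$. To form a member of $\mathcal G(\Sigma)$, select at most one point from each row, apply $\mathcal A$ to the selection in each block, and take the majority. There are at most $(q+1)^{sL}$ members. This gives the first two properties.

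Let $A=\{(z,y):p(z)=y\}$. We may assume $Q(A)>\zeta$. We construct one member at random, with $g_t$ the output for block $t$. Put
$$v_t(z,y)=\mathbf 1_A(z,y)\,2^{|\{t'<t\,:\,g_{t'}(z)\ne y\}|}.$$
In block $t$, accept each point independently with probability $v_t/2^L$, and select the first accepted point of each row.

Each row yields a point with probability at least $1-(1-\zeta2^{-L})^q\ge1/2$. The number $n_t$ of selected points is binomial, so $\mathbb E[1/(n_t+1)]\le2/s$. Given $n_t$ and the earlier blocks, these points are i.i.d. from the realizable distribution proportional to $v_tQ$. The expected error of $g_t$ under that distribution is therefore at most $2C_1D/s\le1/10$.

It follows that $\mathbb E\int v_{L+1}\,dQ\le1.1^L$. The majority errs at a point of $A$ only if $v_{L+1}\ge2^{L/2}$ there. Such points have expected mass at most $(1.1/\sqrt2)^L\le\zeta$. ∎

**Codes.** Naming a duel explicitly would cost $\log k$ bits. We avoid this cost by using random seeds. The learner draws independent uniform numbers $\omega_{t,j}\in[0,1]$, for $t\le T$ and $j\le n^{24}$, independently of the data.

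A *code* describes classifiers $g_1,\dots,g_T$ in order. Once $g_1,\dots,g_{t-1}$ are known, (1) determines $w_t$. In round $t$, the *token* $(i,j)\in[n]\times[n^{24}]$ stands for $(z,y_i)$, where $z$ is the $\omega_{t,j}$-quantile of $w_t(e_i)$ in a fixed enumeration of $Z$. The code specifies $g_t$ as a threshold vote of majority votes of outputs of $\mathcal A$ on lists of tokens. The whole code represents $\mathrm{maj}(g_1,\dots,g_T)$.

We write a code as a word consisting of tokens and a constant number of other kinds of symbols, used for brackets and unary thresholds. There are at most $n^{Cs}$ codes of length at most $s$. For fixed seeds, the classifier represented by such a code depends only on the at most $s$ examples named in it.

**Summaries.** Let $\mathcal M\subseteq\mathcal I_0$ be nonempty, and let $I$ be uniform on $\mathcal M$. Let $K(\zeta)$ be the cardinality bound of Lemma 12 at accuracy $\zeta^2/2$. A *$\zeta$-summary* of $\mathcal M$ is a map $F:\mathcal M\to2^{[n]}$ that takes at most $K(\zeta)$ values and satisfies
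$$\mathbb E\,\mu(I\setminus F(I))\le\zeta.$$

**Lemma 13.** *Fix $S$, $\mathcal M$, $\zeta\in[n^{-2},1/2]$ and $g_1,\dots,g_{t-1}$. With probability at least $1-2^{-n^2}$ over the seeds of round $t$, there are classifiers $g^I$, $I\in\mathcal M$, with the following properties. Each is a majority vote that can be described in round $t$ by $O(D\log n)$ symbols, and*
$$F(I)=\Big\{i:\Pr_{z\sim w_t(e_i)}[g^I(z)\ne y_i]\le\zeta\Big\}$$
*is a $\zeta$-summary.*

*Proof.* Let $Q$ be the law of $(z,y_i)$ for $i\sim\mu$ and $z\sim w_t(e_i)$. If $i\in I(p)$, then $p(z)=y_i$ for every $z\in Z_{e_i}$. Apply Lemma 12 at accuracy $\zeta^2/2$, followed by Markov's inequality. With probability at least $1/2$, a sample $\Sigma\sim Q^m$ satisfies
$$\mathbb E_I\min_{g\in\mathcal G(\Sigma)}\Pr_{i,z}[i\in I,\ g(z)\ne y_i]\le\zeta^2.$$

Pairing $m$ distinct seeds with independent uniform indices produces a sample from $Q^m$. Since $m\le n^{22}$, there are enough seeds for $n^2$ independent attempts. So with the stated probability, some sequence of tokens gives a suitable $\Sigma$. Let $g^I$ be the minimizers. Markov's inequality then gives $\mathbb E\,\mu(I\setminus F(I))\le\zeta$. ∎

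Put $s_0=C_2DT\log^2n$, with $C_2$ sufficiently large. For $I\in\mathcal I_0$, apply Lemma 13 in each round with $\mathcal M=\{I\}$ and $\zeta=n^{-2}$, and set $g_t=g^I$. Then $\int_I\mathrm{err}_t(e_i)\,d\mu\le2\zeta$. By Lemma 6, the majority $f_I$ satisfies $\mu(I\setminus I(f_I))\le12\zeta<1/n$. Thus, with probability at least $1-T2^{-n^2}$,
$$f_I\text{ has a code of length at most }s_0\quad\text{and}\quad I(f_I)\supseteq I.\tag{2}$$

### B.2 Merging a crowded cluster

Let $1/(2n)\le\beta\le1$ and $\ell=\log(4/\beta)$. A *$\beta$-cluster* is a nonempty family $\mathcal I\subseteq\mathcal I_0$ in which any two members satisfy
$$\mu(I\triangle I')\le\beta,\qquad|\mu(I)-\mu(I')|\le\beta/64.$$
It is *crowded* if it contains more than $\exp(C_3D\ell^4)$ sets with pairwise distances greater than $\beta/4$. Here $C_3$ is a sufficiently large constant.

Put $c_0=1/11000$. A classifier $f$ is an *improver* for $\mathcal I$, with radius $\Delta\ge\beta$, if it has a code of length at most $s_0\Delta/\beta$ and
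$$\mu(I(f)\triangle I)\le\Delta,\qquad\mu(I(f))\ge\mu(I)+c_0\Delta/\ell\qquad\text{for all }I\in\mathcal I.$$

**Lemma 14.** *Fix $S$ and a crowded $\beta$-cluster $\mathcal I$. With probability at least $1-T2^{-n^2}$ over the seeds, $\mathcal I$ has an improver.*

*Proof.* Let $\mathcal M\subseteq\mathcal I$ be the separated family, let $I$ be uniform on $\mathcal M$, and let $a=\max_{I'\in\mathcal I}\mu(I')$. Set
$$\eta=\frac1{600},\qquad\xi=\frac{\eta}{1200\,\ell},\qquad L=\left\lceil\frac{\ln(64/\beta)}{\xi}\right\rceil,\qquad\zeta=\frac{\beta}{128L}.$$
Then $L=O(\ell^2)$ and $n^{-2}\le\zeta\le\xi\beta/128$. Also $\log K(\zeta)=O(D\ell^2)$, so a large enough $C_3$ ensures $|\mathcal M|\ge2K(\zeta)^L$. All summaries below are $\zeta$-summaries of $\mathcal M$.

*Step 1: a gain shared by all summaries.* For $F:\mathcal M\to2^{[n]}$, put $\sigma(F)=\mathbb E\,\mu(F(I))-a$.

Suppose that $F$ is a pointwise intersection of at most $L$ summaries. It takes at most $|\mathcal M|/2$ values, and each value is within $\beta/8$ of at most one member of $\mathcal M$. Hence $\mathbb E\,\mu(I\triangle F(I))\ge\beta/16$. Using the identity
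$$\mu(F(I))-\mu(I)=\mu(I\triangle F(I))-2\mu(I\setminus F(I)),$$
we obtain
$$\sigma(F)\ge\frac\beta{16}-2L\zeta-\frac\beta{64}=\frac\beta{32}.$$

Start from the constant map $F(I)=[n]$. As long as intersecting $F$ with some summary lowers $\sigma(F)$ by more than $\xi\sigma(F)$, do so. After $L$ steps we would have $\sigma(F)\le\exp(-\xi L)\le\beta/64$, so the process stops earlier.

For the final $F$, write $\sigma=\sigma(F)\in[\beta/32,1]$ and $u(i)=\Pr[i\in F(I)]$. Thus $\int u\,d\mu=a+\sigma$. Every summary $F'$, with $u'(i)=\Pr[i\in F'(I)]$, satisfies
$$\int(u-u')_+\,d\mu\le\mathbb E\,\mu(F(I)\setminus F'(I))\le\xi\sigma.\tag{3}$$
For every $I'\in\mathcal I$ we also have
$$\int_{I'}(1-u)\,d\mu=\mathbb E\,\mu(I'\setminus F(I))\le\beta+L\zeta\le64\sigma.\tag{4}$$
It follows that $\int_{[n]\setminus I'}u\,d\mu\le\sigma+\beta/64+64\sigma\le66\sigma$. Hence $\int\min\{u,1-u\}\,d\mu\le130\sigma$.

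*Step 2: a target set.* For $\theta\in(0,1)$, put $\theta_1=\theta$, $\theta_0=1-\theta$ and $\bar\theta=\min\{\theta,1-\theta\}$. Define
$$J_\theta=\{i:u(i)\ge\theta_{y_i}+\eta\bar\theta\}.$$
The function $t\mapsto t+\eta\min\{t,1-t\}$ is increasing, and its value at $t=u-2\eta\min\{u,1-u\}$ is at most $u$. For uniform $\theta$, each $\theta_{y_i}$ is uniform. Therefore
$$\int_0^1(\mu(J_\theta)-a)\,d\theta\ge\sigma-260\eta\sigma\ge\sigma/2.$$

The thresholds with $\bar\theta<\sigma/8$ contribute at most $\sigma/4$. Over the remaining thresholds, $\int d\theta/\bar\theta=2\ln(4/\sigma)\le5\ell$. So we can fix $\theta$ such that, with $J=J_\theta$ and $\Gamma=\sigma/\bar\theta$,
$$\mu(J)\ge a+\frac{\Gamma}{20\ell}.\tag{5}$$
Every $i\notin J$ has $1-u(i)\ge\bar\theta/2$. By (4),
$$\mu(I'\setminus J)\le128\,\Gamma\qquad\text{for all }I'\in\mathcal I.\tag{6}$$
Nothing chosen so far depends on the seeds.

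*Step 3: a code that fits the target.* We construct $g_1,\dots,g_T$ in order, with $g_t$ depending only on the seeds of the first $t$ rounds. In round $t$, take the classifiers $g^I$ and the summary $F'$ supplied by Lemma 13. This succeeds in all rounds with probability at least $1-T2^{-n^2}$.

Let $i\sim\mu$ and $z\sim w_t(e_i)$, and put $\phi(i,z)=\Pr_I[g^I(z)=y_i]$. Then
$$(u'(i)-\phi(i,z))_+\le\Pr_I[i\in F'(I),\ g^I(z)\ne y_i].$$
The right side has expectation at most $\zeta$, by the definition of $F'$. Together with (3) and $\zeta\le\xi\sigma$, this gives $\mathbb E(u-\phi)_+\le2\xi\sigma$. By Markov's inequality, outside an event of probability at most $4\xi\Gamma/\eta$,
$$i\in J\quad\Longrightarrow\quad\phi(i,z)\ge\theta_{y_i}+\eta\bar\theta/2.\tag{7}$$

Draw $M=\lceil C\log(1/\zeta)/\bar\theta\rceil$ independent copies of $I$. Let $g_t(z)=1$ if more than $\theta M$ of the corresponding classifiers output $1$, and $g_t(z)=0$ otherwise. An error on $(z,y_i)$ requires the fraction of correct votes to be at most $\theta_{y_i}$.

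Under the conclusion of (7), this is most likely when equality holds there. In that case each vote has variance at most $2\bar\theta$, and Bernstein's inequality bounds the probability of an error by $\exp(-c\eta^2\bar\theta M)\le\zeta$. So we can fix the draw such that
$$\int_J\mathrm{err}_t(e_i)\,d\mu\le4\xi\Gamma/\eta+\zeta\le5\xi\Gamma/\eta.$$
By Lemma 6, the classifier $f=\mathrm{maj}(g_1,\dots,g_T)$ satisfies
$$\mu(J\setminus I(f))\le\frac{30\xi\Gamma}{\eta}=\frac{\Gamma}{40\ell}.$$

*Step 4: $f$ is an improver.* Let $G=\mu(I(f))-a$. By (5), $G\ge\Gamma/(40\ell)$. By (6), $\mu(I'\setminus I(f))\le129\,\Gamma$ for all $I'\in\mathcal I$. Hence
$$\mu(I(f)\triangle I')\le G+\beta/64+258\,\Gamma\le G+259\,\Gamma=:\Delta.$$
We have $\Delta\le11000\,\ell G$, which is the required gain. We also have $\Delta\ge\beta/\bar\theta\ge\beta$. Finally, the code of $f$ has length
$$O(TMD\log n)\le s_0/\bar\theta\le s_0\Delta/\beta.\qquad∎$$

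### B.3 Proof of Theorem 10

Put $\lambda_s=(s\log n+\log(1/\delta))/n$. Choose $n$ so that
$$\lambda_{s_0}\le\frac{c_1\epsilon}{\log^2(8/\epsilon)},\tag{8}$$
where $c_1$ is a sufficiently small constant. This is possible with
$$n=O\left(\frac{D\Lambda}{\epsilon}\log^5\frac{D\Lambda}{\epsilon}+\frac{\log(1/\delta)\log^2(8/\epsilon)}{\epsilon}\right).$$
Let $S'$ have size $n'=\lceil(D+\log(1/\delta))/\epsilon^2\rceil$ and empirical measure $\nu$. Then $n+n'$ is within the claimed bound. We show that the excess loss is $O(\epsilon)$ with probability at least $1-3\delta$. The theorem follows by rescaling $\epsilon$ and $\delta$.

**The forest.** For $0\le j\le j^*=\lceil\log(1/\epsilon)\rceil$, put $\beta_j=2^{-j}$ and $\ell_j=j+2$. Partition $\mathcal I_0$ by the value of $\mu(I)$ into at most $64$ clusters with $\beta=1$. These are the roots, at level $0$.

Split each uncrowded cluster at a level $j<j^*$ as follows. Choose a maximal subfamily with pairwise distances greater than $\beta_j/4$, and assign every member to a chosen set within distance $\beta_j/4$. Then divide each part into at most two parts by the value of $\mu(I)$. The resulting $\beta_{j+1}$-clusters are the children.

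Level $j$ has at most $\exp(CD(j+1)^5)$ clusters, and also at most $2^n$. The forest does not depend on the seeds. By a union bound, except with probability
$$(j^*+2)\,2^n\,T\,2^{-n^2}\le\delta,$$
statement (2) holds for all $I\in\mathcal I_0$ and every crowded cluster of the forest has an improver. We assume this from now on. Otherwise the learner may return anything.

**The learner.** Delete all proper descendants of clusters that have an improver. To each remaining cluster $v$, at level $j$, attach a classifier $f_v$, a radius $\Delta_v$ and a penalty $\pi_v$.

- If $v$ has an improver, let $f_v$ be one, let $\Delta_v$ be its radius, and set $\pi_v=c_0\Delta_v/(4\ell_j)$.
- Otherwise, let $f_v=f_I$ for some $I\in v$, and set $\Delta_v=2\beta_j$ and $\pi_v=0$.

The learner chooses $\hat v$ maximizing $\nu(E(f_v))-\pi_v$ and outputs $\mathrm{win}(f_{\hat v})$.

In the second case, $b=\mu(I(f_I)\setminus I)$ is at most $\beta_j$, since otherwise $f_I$ would be an improver with radius $b+\beta_j$. So in both cases $f_v$ has a code of length at most $s_0\Delta_v/\beta_j$, and
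$$\mu(I(f_v)\triangle I)\le\Delta_v\qquad\text{for all }I\in v.\tag{9}$$

**Generalization from $S$.** Independently of the data, fix $h^*\in\mathcal H$ with $\mathcal L_P^{\mathcal V}(h^*)\le\mathcal L_P^{\mathcal V}(\mathcal H)+\epsilon$, and put $p^*=p_{h^*}$. For a set $A$ of examples, write $\mu(A)$ for the fraction of $S$ that lies in $A$.

With probability at least $1-\delta$, the following holds for all $s\ge1$. If each of $f,f'$ equals $p^*$ or has a code of length at most $s$, then $A=E(f)\setminus E(f')$ satisfies
$$|P(A)-\mu(A)|\le C\left(\sqrt{\mu(A)\lambda_s}+\lambda_s\right).\tag{10}$$
This is the standard compression bound. It is trivial for $s>n/4$. For $s\le n/4$, fix the seeds and the two codes. Then $A$ is determined by at most $2s$ examples. Apply Bernstein's inequality to the remaining examples, and take a union bound over $\lfloor s\rfloor$ and the $n^{Cs}$ pairs of codes. Restoring the omitted examples changes the empirical frequency by $O(s/n)$.

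For a cluster $v$ at level $j$, take $s=s_0\Delta_v/\beta_j$. Since $\beta_j\ge\epsilon/2$, condition (8) gives $\lambda_s\le2c_1\Delta_v/\ell_j^2$. Suppose that $f'$ equals $p^*$ or has a code of length at most $s_0$, and that $\mu(I(f_v)\triangle I(f'))\le5\Delta_v$. For small enough $c_1$, (10) then yields
$$|P(A)-\mu(A)|\le\frac{c_0\Delta_v}{4\ell_j}\quad\text{for }A=E(f_v)\setminus E(f')\text{ and for }A=E(f')\setminus E(f_v).\tag{11}$$

**One candidate is accurate.** Let $v^*$ be the leaf containing $I(p^*)$. By (9), we may apply (11) with $f'=p^*$.

If $v^*$ has an improver, its empirical gain over $p^*$ is at least $4\pi_{v^*}$, so its gain under $P$ is at least $2\pi_{v^*}$. Otherwise $v^*$ is uncrowded, so it lies at level $j^*$ and $\Delta_{v^*}\le2\epsilon$. In both cases,
$$P(E(f_{v^*}))\ge P(E(p^*))+2\pi_{v^*}-4\epsilon.\tag{12}$$

**Estimation from $S'$.** Condition on $S$ and the seeds. Put $\mathrm{dev}(v)=\nu(E(f_v))-P(E(f_v))$.

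Let $v$ be at level $j\ge1$, with parent $v'$. The parent has no improver, so $f_{v'}$ has a code of length at most $s_0$ and $\Delta_{v'}=4\beta_j\le4\Delta_v$. By (9) and (11),
$$P(E(f_v)\triangle E(f_{v'}))\le6\Delta_v.$$
For a root, the same bound holds with $E(f_{v'})$ replaced by $\emptyset$, and we set $\mathrm{dev}(v')=0$.

Apply Bernstein's inequality and a union bound over the clusters, allowing failure probability $\delta2^{-j-1}$ at level $j$. With probability at least $1-\delta$, every cluster satisfies
$$|\mathrm{dev}(v)-\mathrm{dev}(v')|\le C\left(\sqrt{\Delta_vb_j}+b_j\right),\qquad b_j=\frac{D(j+1)^5+\log(1/\delta)}{n'}\le(j+1)^5\epsilon^2.$$

Sum these bounds along the path from a root to $v$. The clusters without an improver contribute at most
$$C\epsilon\sum_{j\ge0}(j+1)^{5/2}2^{-j/2}+C(j^*+1)^6\epsilon^2=O(\epsilon).$$
Only the last cluster on the path can have an improver. By the AM–GM inequality, it contributes at most $\pi_v+C\ell_jb_j=\pi_v+O(\epsilon)$. Hence
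$$|\mathrm{dev}(v)|\le\pi_v+O(\epsilon)\qquad\text{for all }v.\tag{13}$$

**Conclusion.** By (13), the choice of $\hat v$, and (12),
$$\begin{aligned}P(E(f_{\hat v}))&\ge\nu(E(f_{\hat v}))-\pi_{\hat v}-O(\epsilon)\\&\ge\nu(E(f_{v^*}))-\pi_{v^*}-O(\epsilon)\\&\ge P(E(f_{v^*}))-2\pi_{v^*}-O(\epsilon)\\&\ge P(E(p^*))-O(\epsilon).\end{aligned}$$
Parts 3 and 4 of Lemma 5 now give
$$\mathcal L_P^{\mathcal U}(\mathrm{win}(f_{\hat v}))\le\mathcal L_P^{\mathcal V}(\mathcal H)+O(\epsilon).\qquad∎$$
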